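\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MI}{\mathsf{I}}

\begin{document}
\title{Finite-Window Control under Weakly Dependent Noise:\\
Counterexamples and Two Decay Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leon and Kara showed that a finite window of states and actions suffices for
near-optimal control when the noise is an infinite-order chain whose
sensitivity $\delta_j$ to the value $j$ steps back is small and decays
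exponentially. We ask how far the decay can be slowed. Let
$\delta_j\le\eps j^{-a}$ with $a>1$ and $\eps$ small, and consider plants with
countably many states and finitely many actions. For finite noise alphabets the
threshold is $a=3/2$. Above it, the filter error and the control loss vanish as
the window grows, uniformly over plants. Below it, there are a noise on 36
letters and a finite plant for which every window policy loses a fixed amount,
however long the window. For countable alphabets such examples exist for every
$a$ below the golden ratio. This second threshold is sharp when the noise reads
its past through random finite sets of lags that the plant reports. In all the
examples $\eps$ can be arbitrarily small, so the noise itself forgets its past.
\end{abstract}

\section{Introduction}
When the noise in a control system is correlated, old states help to predict the
next disturbance. A practical controller keeps only a finite window of the
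history, and one expects little to be lost if the noise forgets its past. We show
that this can fail for noise whose total dependence on its past is arbitrarily
small, and we locate decay rates at which the failure begins.

We use the model of \cite{LK}. The state evolves as
\[
x_{n+1}=f(x_n,u_n,w_n),\qquad n\ge0,
\]
where $x_0$ is independent of the noise. The noise $(w_n)_{n\in\mathbb Z}$ is
stationary with law $\Pi$. Given $\bar w_n=(w_n,w_{n-1},\dots)$, the value
$w_{n+1}$ has law $\K(\cdot|\bar w_n)$. Throughout, the state space $\X$ and the
noise alphabet $\W$ are countable, the action space $\U$ is finite, and the cost
satisfies $0\le c\le1$. A \emph{plant} consists of $\X,\U,f,c$ and the law of
$x_0$. We write $\|\cdot\|$ for the total variation norm, normalized so that
singular probability measures are at distance $2$.

The noise has \emph{sensitivities at most} $(\delta_j)_{j\ge1}$ if
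\begin{equation}\label{sens}
\|\K(\cdot|\bar w_{n-1})-\K(\cdot|\bar w'_{n-1})\|
\le\sum_{j\ge1}\delta_j\one\{w_{n-j}\ne w'_{n-j}\}
\end{equation}
for all pairs of pasts. If $\K$ is continuous under truncation of the remote
past, as assumed in \cite{LK}, it suffices to check \eqref{sens} one coordinate
at a time. \emph{Dobrushin's condition} is $\alpha:=\frac12\sum_j\delta_j<1$.

The history and the window of length $N$ are
\[
I_n=(x_{0:n},u_{0:n-1}),\qquad h_n=(x_{n-N:n},u_{n-N:n-1}).
\]
A policy sets $u_n=\gamma_n(I_n)$, and a \emph{window policy} sets
$u_n=\gamma^N_n(h_n)$ for $n\ge N$. Randomized policies can be included by
conditioning on their independent seed. Fix $\beta\in(0,1)$. Let
$J_\beta(I_N,\gamma)$ be the conditional expectation of
$\sum_{k\ge0}\beta^kc(x_{N+k},u_{N+k})$ given $I_N$ when $\gamma$ is used from
time $N$ on, and let $J^*_\beta(I_N)$ be its infimum over all policies. The
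\emph{filter error} and the \emph{loss} are
\begin{align*}
\mathcal E_N&=\inf_\kappa\,\sup_{n\ge N}\,\sup_\gamma\,
 \E^\gamma\big\|P(w_n\in\cdot\,|I_n)-\kappa(\cdot|h_n)\big\|,\\
\mathcal L_N&=\inf_{\gamma^N}\,\sup_\gamma\,
 \E^\gamma\big[J_\beta(I_N,\gamma^N)-J^*_\beta(I_N)\big].
\end{align*}
Here $\kappa$ ranges over all kernels from windows to $\W$. These are the
criteria of \cite[Proposition II.1 and Theorem 1]{LK}, optimized over the
predictor and the window policy. A lower bound on $\mathcal L_N$ therefore
applies to every way of designing or learning a window policy.

\subsection{Literature Review}
Leon and Kara \cite{LK} assume $\delta_j\le C\rho^j$ with $2C\rho/(1-\rho)^2<1$
and obtain stretched exponential bounds on both quantities. They build on
finite-window results for partially observed Markov models \cite{KY}; a
Markov analogue of their filter bound is in \cite{MY}. Their contraction factor
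is a bound on $2\sum_jj\delta_j$. This sum diverges for $\delta_j=\eps j^{-a}$
with $a\le2$, the range that contains both thresholds below.

Without observations, Dobrushin's condition already gives uniqueness of $\Pi$,
loss of memory \cite{FM} and Gaussian concentration \cite{CGT}. For strictly
positive kernels on finite alphabets, summable variations give continuity of the
kernels of factors \cite{Ver}, and square summable variations give uniqueness
and the weak Bernoulli property \cite{JO,GGT}. The latter condition also
corresponds to $a>3/2$. Our result at that exponent assumes no positivity and
concerns the noise conditioned on controlled observations.

Unstable filters for ergodic signals go back to Kaijser \cite{Kai}. The closest
examples to ours are those of van Handel \cite{vH12} and of Rebeschini and van
Handel \cite{RvH}, for infinite-dimensional Markov signals. As in \cite{RvH}, we
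observe products of hidden signs, which leaves one global sign undetermined. The
new task is to do this within the budget \eqref{sens}. Our finite example uses
majorities over growing windows, an idea of Bramson and Kalikow \cite{BK}. The
reverse martingale argument in Section~\ref{finite} is in the spirit of the
zero--two laws of \cite{vH09,TvH}, whose filtering results assume nondegenerate
observations.

Kernels with random sets of lags are known as Kalikow decompositions
\cite{Kal,GL}. They lead here to a hyperedge percolation problem. Hyperedge
percolation is studied in \cite{Chang}, and percolation at arbitrarily small
intensity caused by rare vertices of large degree in \cite{GLM}. We are not
aware of an earlier appearance of the golden ratio threshold.

\subsection{Contributions}
Section~\ref{reduce} relates the loss to prediction of the noise, in both
directions. Let $\varphi=(1+\sqrt5)/2$. In Section~\ref{golden} we construct, for
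every $1<a<\varphi$ and $\eps>0$, a countable noise with sensitivities at most
$\eps j^{-a}$ and a plant with $\liminf\mathcal L_N>0$
(Theorem~\ref{goldlow}). Thus no bound on $\sum_j\delta_j$ alone, however small,
can replace the hypothesis of \cite{LK}. The example has random lags that the
plant reports. In that class we prove a matching positive result, with a rate,
for $a>\varphi$ and small $\eps$ (Theorem~\ref{goldup}).

Section~\ref{finite} treats finite alphabets, with no structural assumption on
the kernel or the plant. Failure occurs for every $1<a<3/2$ and $\eps>0$
(Theorem~\ref{finlow}). For $a>3/2$, Dobrushin's condition gives
$\mathcal E_N,\mathcal L_N\to0$ uniformly over plants (Theorem~\ref{finup}).
Both positive results restart the filter from the stationary prior, whereas
\cite{LK} allows any prior.

\section{Filter Error and Performance Loss}\label{reduce}
For a history of positive probability, put $A_t=\{w:f(x_t,u_t,w)=x_{t+1}\}$. Then
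\[
P(w_n\in\cdot\,|I_n)=\Pi(w_n\in\cdot\,|\,w_t\in A_t,\ 0\le t<n).
\]
Our upper bounds use the predictor
\begin{equation}\label{restart}
\kappa^\Pi(\cdot|h_n)=\Pi(w_n\in\cdot\,|\,w_t\in A_t,\ n-N\le t<n),
\end{equation}
defined arbitrarily when the conditioning event is null. The first lemma is the
argument of \cite[Theorem 1]{LK}.

\begin{lemma}\label{upper}
For every plant, $\mathcal L_N\le2\beta(1-\beta)^{-2}\mathcal E_N$.
\end{lemma}
\begin{proof}
Fix $\kappa$, and let $e$ be its error in the definition of $\mathcal E_N$.
Drawing $w_n$ from $\kappa(\cdot|h_n)$ defines a Markov decision process on
windows. Let $V$ be its value function and $\gamma^N$ an optimal stationary
policy. Since $0\le V\le(1-\beta)^{-1}$, the conditional expectations of
$V(h_{n+1})$ in this model and in the true one differ by at most $e/(1-\beta)$ in
mean. Summing the Bellman inequalities with weights $\beta^{n-N}$ gives
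\[
\E V(h_N)\le\E J_\beta(I_N,\gamma')+\beta e(1-\beta)^{-2}
\]
for every policy $\gamma'$. For $\gamma^N$ the Bellman inequalities are
equalities, so also
$\E J_\beta(I_N,\gamma^N)\le\E V(h_N)+\beta e(1-\beta)^{-2}$. Combine the two
bounds and optimize over $\gamma'$ and $\kappa$.
\end{proof}

A lower bound needs some care, since a window policy can store information in
its own actions. The next plant makes that storage too expensive.

\begin{lemma}\label{lower}
Let $\iota:\W\to\W$ preserve $\Pi$ when applied to all coordinates. Let
$Y:\W\to\mathbb Y$ and $T:\W\to\{-1,0,1\}$ satisfy $Y\circ\iota=Y$ and
$T\circ\iota=-T$. Write $Y_t=Y(w_t)$ and $T_t=T(w_t)$. Suppose that for some
$\chi>0$ and all large $n$ there is a sign $g_n=g_n(Y_{0:n-1})$ with
\begin{equation}\label{parity}
\E[T_0T_ng_n]\ge\chi .
\end{equation}
Then there is a plant with two actions and $21|\mathbb Y|$ states, in which
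$x_{t+1}$ always contains $Y_t$, such that $\mathcal L_N\ge\beta^3\chi/2$ for all
large $N$.
\end{lemma}
\begin{proof}
Let $\U=\{\pm1\}$. A state is $(y,m,z)$, with $y\in\mathbb Y$, $z\in\{-1,0,1\}$,
and a mode $m$ that moves along
\[
\text{start}\to\text{wait}\to\text{hold}_1\to\text{hold}_2\to\text{guess}
\to\text{pay}\to\text{end}.
\]
The initial state is fixed and has mode start. The mode advances at each step,
except that it stays at wait when $u=+1$ and stays at end forever. The transition
at time $t$ sets $y=Y_t$. It sets $z=T_t$ on leaving start, $z=u_tT_t$ on leaving
guess, and $z=0$ otherwise. The cost is $1$ for playing $-1$ in a hold mode,
$(1-z)/2$ in the pay mode, and $0$ otherwise.

Let $N\ge2$, and let the initial policy play $+1$ before time $N-1$ and $-1$ at
time $N-1$. The hold modes then occur at times $N$ and $N+1$, and the guess at
time $n=N+2$.

A policy with full history can play $+1$ twice and then guess $g_nT_0$, or $+1$
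if $T_0=0$. By symmetry, $\E[T_n\one\{T_0=0\}]=0$. Its expected cost is therefore
at most $\beta^3(1-\chi)/2$.

Now fix a window policy. The window $h_n$ does not contain $x_1$. If both hold
actions are $+1$, then $h_n$ equals a fixed function $h^+$ of $Y_{1:n-1}$. Define
$u^+=\gamma^N_n(h^+)$ on every sample path. The realized cost is at least
$\beta^3(1-u^+T_n)/2$. Indeed, equality holds if both hold actions are $+1$, and
otherwise the cost is at least $\beta$. By symmetry, $\E[u^+T_n]=0$, so the
expected cost is at least $\beta^3/2$.
\end{proof}

\section{Random Lags and the Golden Ratio}\label{golden}
In this section $s=1/\varphi$, so that $1+s=\varphi$.

\begin{definition}[Random lags]
The noise has \emph{random lags} if $w_t=(S_t,\zeta_t)$ and
\[
\K\big((S,\zeta)\,|\,\bar w_{t-1}\big)
=\nu(S)\,\K_S\big(\zeta\,|\,(w_{t-j})_{j\in S}\big),
\]
where $\nu$ is a law on finite subsets of $\{1,2,\dots\}$ and the kernels $\K_S$
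are arbitrary. A \emph{lag bound} is a nonincreasing sequence
$d_j\ge2\nu\{S:j\in S\}$. A plant \emph{reports the lags} if $S_t$ is a function
of $(x_t,u_t,x_{t+1})$.
\end{definition}

The sets $S_t$ are i.i.d., and \eqref{sens} holds with $\delta_j=d_j$. We attach
to time $t$ the hyperedge $e_t=\{t\}\cup(t-S_t)$.

\subsection{Failure below the Golden Ratio}
The construction compares two lengths. Under the budget $j^{-a}$, an event that
occurs once in $R$ steps can read a solid block of length about $R^{1/a}$. It can
also read a comb of range $R$ whose teeth are about $R^{a-1}$ apart. A comb
cannot miss a block when $1/a>a-1$, that is, when $a<\varphi$.

\begin{theorem}\label{goldlow}
Let $1<a<\varphi$ and $\eps>0$. There are a countable noise with random lags and
lag bound $d_j=\eps j^{-a}$, and a two-action plant that reports the lags, such
that $\liminf_N\mathcal L_N>0$ and $\liminf_N\mathcal E_N>0$.
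\end{theorem}
\begin{proof}
\emph{The noise.} Put $m_k=\lceil2^{ks}\rceil$ and $q_k=k2^{-k}$, and let
$k_0\ge3$. Independently for all $t\in\mathbb Z$ and $k\ge k_0$, call $t$
\emph{$k$-active} with probability $q_k$, and draw a uniform residue $U_{t,k}$
modulo $m_{k-1}$. Let $S_t$ be the union, over the $k$ for which $t$ is
$k$-active, of the sets
\[
\{1,\dots,m_k\}\ \cup\ \{1\le j\le2^{k+4}:\ j\equiv U_{t,k}\ (\mathrm{mod}\ m_{k-1})\}.
\]
It is almost surely finite because $\sum_kq_k<\infty$. A union bound gives, for
every $j$,
\[
j^aP(j\in S_t)\le\sum_{k\ge k_0}q_k\Big(m_k^a+\frac{2^{a(k+4)}}{m_{k-1}}\Big).
\]
The terms are $O(k2^{k(as-1)}+k2^{k(a-1-s)})$, and both exponents are negative
since $a<\varphi$. Choose $k_0$ so that the sum is at most $\eps/2$.

Let $(\xi_t)$ be independent fair signs, independent of the lag sets, and put
\[
w_t=\big(S_t,\ \xi_t,\ (\xi_{t-j})_{j\in S_t}\big).
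\]
The kernel draws $S_t$ and $\xi_t$ afresh and copies the second components of the
selected past letters. So the noise has random lags with lag bound $\eps j^{-a}$.
Let $\iota$ reverse all the signs, and set
\[
Y_t=\big(S_t,(\xi_t\xi_{t-j})_{j\in S_t}\big),\qquad
T_t=\xi_{t-1}\one\{1\in S_t\}.
\]
By Lemmas~\ref{upper} and \ref{lower}, it remains to prove \eqref{parity}.

\emph{Links.} Call $t$ and $t'$ linked if $e_t\cap e_{t'}\ne\emptyset$. In that
case $Y_t$ and $Y_{t'}$ determine $\xi_t\xi_{t'}$. Suppose that
\begin{equation}\label{link}
t\text{ is $k$-active},\qquad t'\text{ is $k'$-active with }k'\ge k-1,\qquad
0<t-t'\le2^{k+3}.
\end{equation}
Then $e_{t'}$ contains the $m_{k-1}$ consecutive times ending at $t'$. Their lags
from $t$ lie in $[1,2^{k+4}]$ and cover every residue modulo $m_{k-1}$. Hence $t$
and $t'$ are linked.

\emph{A chain from $0$ to $n-1$.} Put $n'=n-1$ and choose $K$ with
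$2^{K+2}\le n'<2^{K+3}$. For large $n$ we have $K>k_0$. Let $G$ be the event that
$t_{k_0}:=0$ and $t'_{k_0}:=n'$ are $k_0$-active, and that for each $k_0<k\le K$
there are $k$-active times
\[
t_k\in[2^k,2^{k+1}),\qquad t'_k\in(n'-2^{k+1},n'-2^k].
\]
Each of these intervals lacks a $k$-active time with probability at most
$e^{-k}$. Therefore
\[
P(G)\ge q_{k_0}^2\Big(1-2\sum_{k>k_0}e^{-k}\Big)\ge q_{k_0}^2/2.
\]
On $G$, each pair of consecutive terms of
\[
0=t_{k_0}<\dots<t_K<t'_K<\dots<t'_{k_0}=n-1
\]
satisfies \eqref{link}, and so is linked.

Let $G'\supseteq G$ be the event that $1\in S_0$ and that some chain of linked
times in $[0,n-1]$ joins $0$ to $n-1$. It is determined by $S_{0:n-1}$. On $G'$,
the product $\xi_{-1}\xi_{n-1}$ can be computed from $Y_{0:n-1}$, and we let
$g_n$ be this product. Off $G'$, let $g_n=1$. The signs are independent of the
lag sets, so the complement of $G'$ contributes zero to $\E[T_0T_ng_n]$. Thus
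\[
\E[T_0T_ng_n]=P(G')P(1\in S_n)\ge q_{k_0}^3/2 .\qedhere
\]
\end{proof}

\subsection{Stability above the Golden Ratio}
We now show that no other law of the lag sets does better.

\begin{lemma}\label{perc}
Let $(d_j)$ be a lag bound with $\sum_jd_j^s\le1/5$. Let $C$ be the connected
component of $n$ in the hypergraph with edges $e_t$, $t\le n$. Then, for $N\ge1$,
\[
P\big(C\not\subseteq[n-N,n]\big)\le\frac{25}{3}\sum_{j\ge1}d_j^s\min\{1,j/N\}.
\]
\end{lemma}
\begin{proof}
\emph{Poisson domination.} Let $p=\nu(S\ne\emptyset)\le1/10$. At each time take a
Poisson collection of nonempty lag sets with intensity $2\nu$. It is nonempty
with probability $1-e^{-2p}\ge p$, so it can be coupled to contain $S_t$ whenever
$S_t\ne\emptyset$. Replace $S_t$ by the union of this collection. This only
enlarges components, and we still have $P(j\in S_t)\le d_j$.

For $t\ge0$, let $C_t(j)$ be the component of $j\in\mathbb Z$ under the edges
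$e_0,\dots,e_{t-1}$. It is finite. For $A\subseteq(-\infty,t)$ put
$D_t(A)=\sum_{j\in A}d_{t-j}\le1$. Define
\[
\theta_t(\ell)=\E\big[D_t(C_t(t-\ell))^s\big]\quad(\ell\ge1),\qquad
\theta_t(0)=1,\qquad \Theta_t=\sum_{\ell\ge1}\theta_t(\ell).
\]

\emph{Adding one edge.} Fix $0\le v<t$ and $j\le v$. For $i\le v$, let $H_i$ be
the indicator that $e_v$ meets $C_v(i)$. If $H_j=0$, adding $e_v$ does not change
$C_v(j)$. If $H_j=1$, it adds exactly the points $i\notin C_v(j)$ with $H_i=1$.
Since $d_{t-i}\le d_{t-v}$ and $x\mapsto x^s$ is subadditive,
\begin{equation}\label{step}
D_t(C_{v+1}(j))^s-D_t(C_v(j))^s\le d_{t-v}^s\,H_jZ^s,\qquad
Z=\sum_{i\le v,\ i\notin C_v(j)}H_i .
\end{equation}

Condition on $S_{0:v-1}$, and let $\|\cdot\|_\varphi$ denote the conditional
$L^\varphi$ norm. Put $a_i=D_v(C_v(i))^s$ for $i<v$, and $a_v=1$. A union bound
and the identity $1/\varphi=s$ give $\|H_i\|_\varphi\le a_i$. Since
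$1/\varphi+s/\varphi=1$, the inequalities of H\"older and Minkowski give
\begin{equation}\label{holder}
\E[H_jZ^s\,|\,S_{0:v-1}]\le\|H_j\|_\varphi\|Z\|_\varphi^s
\le a_j\Big(\sum_{i\le v,\ i\notin C_v(j)}a_i\Big)^s .
\end{equation}

Next condition only on $C_v(j)=A$, which determines $a_j$. At the times
$v'\in[0,v)\setminus A$, this conditioning says that no set in the Poisson
collection meets $v'-A$. The remaining sets keep their independent Poisson laws.
Hence, for $i\notin A$, the component $C_v(i)$ is stochastically contained in its
unconditioned version, and $\E[a_i|C_v(j)=A]\le\theta_v(v-i)$. This is the usual
argument for distinct clusters in percolation. By Jensen's inequality and
\eqref{holder},
\[
\E[H_jZ^s]\le\theta_v(v-j)(1+\Theta_v)^s .
\]

\emph{A closed inequality.} Take $j=t-\ell$. Its component is $\{j\}$ until an
edge $e_v$ with $v\ge j$ is added. Summing \eqref{step} over $v=t-r$ gives
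\begin{equation}\label{closed}
\theta_t(\ell)\le d_\ell^s+\sum_{r=1}^{\min\{t,\ell\}}
d_r^s\,(1+\Theta_{t-r})^s\,\theta_{t-r}(\ell-r).
\end{equation}
If $\Theta_v\le1$ for all $v<t$, then summing over $\ell$ gives
$\Theta_t\le\frac15+\frac15\cdot2\cdot2=1$. By induction, $\Theta_t\le1$ for all
$t$.

By stationarity, $\theta_t(\ell)$ increases with $t$ to a limit $\theta(\ell)$.
We have $\sum_{\ell\ge1}\theta(\ell)\le1$, and \eqref{closed} yields
\[
\theta(\ell)\le d_\ell^s+2\sum_{r=1}^{\ell}d_r^s\,\theta(\ell-r).
\]
Let $\psi(\ell)=\min\{1,\ell/N\}$, so that $\psi(\ell)\le\psi(r)+\psi(\ell-r)$.
Put $B_1=\sum_\ell\theta(\ell)\psi(\ell)\le1$ and $B_2=\sum_jd_j^s\psi(j)$.
Multiplying the last display by $\psi(\ell)$ and summing gives
$B_1\le B_2+2(2B_2+B_1/5)$. Hence $B_1\le25B_2/3$.

Finally, $n-\ell\in C$ exactly when $e_n$ meets the component of $n-\ell$ under
the earlier edges. By monotone convergence and $D_n\le D_n^s$, this has
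probability at most $\theta(\ell)$. The result follows since
$\sum_{\ell>N}\theta(\ell)\le B_1$.
\end{proof}

\begin{theorem}\label{goldup}
Let the noise have random lags, with a lag bound satisfying
$\sum_jd_j^{1/\varphi}\le1/5$. For every plant that reports the lags and every
$N\ge1$,
\[
\mathcal E_N\le17\sum_{j\ge1}d_j^{1/\varphi}\min\{1,j/N\},
\]
which tends to zero. In particular, if $d_j=\eps j^{-a}$ with $\varphi<a\le2$ and
$\eps$ small enough, then $\mathcal E_N$ and $\mathcal L_N$ are
$O(N^{1-a/\varphi})$.
\end{theorem}
\begin{proof}
Fix a history $I_n$, which determines $S_{n-N:n-1}$. Both the true filter and the
predictor \eqref{restart} give $S_n$ the law $\nu$. Fix also a value of $S_n$,
and let $C'$ be the component of $n$ under $e_{n-N},\dots,e_n$.

Suppose that $C'\subseteq[n-N,n]$. Given $\bar w_{n-N-1}$, the value of $S_n$ and
the constraints $w_t\in A_t$, the law of $w_{n-N:n}$ is proportional to
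\[
\prod_{t=n-N}^{n}\K_{S_t}\big(\zeta_t\,|\,(w_{t-j})_{j\in S_t}\big)
\prod_{t=n-N}^{n-1}\one\{w_t\in A_t\}.
\]
The factors with $t\in C'$ involve only the coordinates in $C'$, and the other
factors involve none of them. So the conditional law of $w_n$ does not depend on
$\bar w_{n-N-1}$, and the two predictors agree given this value of $S_n$.

The expected distance between the predictors is therefore at most
$2P(C'\not\subseteq[n-N,n])$. Since $C'\subseteq C$, Lemmas~\ref{perc} and
\ref{upper} finish the proof.
\end{proof}

\begin{remark}
The power $1/\varphi$ in the hypothesis is the largest possible. For any
$s'>1/\varphi$, choose $a\in(1,\varphi)$ with $as'>1$. Then
Theorem~\ref{goldlow} gives counterexamples with $\sum_jd_j^{s'}$ as small as
desired.
\end{remark}

\section{Finite Noise Alphabets}\label{finite}
The previous example uses single letters that carry many signs. With a finite
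alphabet the threshold drops to $3/2$.

\subsection{Failure below $3/2$}
The majority of $R$ fair signs typically survives about $\sqrt R$ changes. A
kernel with sensitivities $j^{-a}$ may therefore consult it with probability
about $R^{1/2-a}$ per step. When $a<3/2$, this happens many times before the
majority changes.

\begin{theorem}\label{finlow}
Let $1<a<3/2$ and $\eps>0$. There are a noise on $36$ letters with sensitivities
at most $\eps j^{-a}$, and a plant with $126$ states and two actions, such that
$\liminf_N\mathcal L_N>0$ and $\liminf_N\mathcal E_N>0$.
\end{theorem}
\begin{proof}
\emph{The noise.} Put $\rho=(3/2-a)/4$. Choose an odd integer $L$ with
$L^\rho\ge2$, and let $R_k=L^k$. A letter is $w_t=(\xi_t,\zeta_t,\eta_t,T_t)$.
Here $\xi_t\in\{\pm1\}$ and $\zeta_t\in\{0,1\}$ are fresh fair coins, and
$\eta_t,T_t\in\{-1,0,1\}$. Define
\[
\Sigma_k(t)=\sum_{j=1}^{R_k}\xi_{t-j},\qquad
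\sigma_k(t)=\operatorname{sign}\Sigma_k(t),\qquad
\ell_t=\inf\{j\ge1:\zeta_{t-j}=1\}.
\]
The sums are odd, hence nonzero. If $\ell_t=k<\infty$, set
$\eta_t=\sigma_k(t)\sigma_{k+1}(t)$ with probability
\[
\eps_0R_{k+1}^{-a}\min\{|\Sigma_k(t)|,|\Sigma_{k+1}(t)|\}.
\]
In all other cases set $\eta_t=0$. Independently, set $T_t=\sigma_{k_0}(t)$ with
probability $\eps_1$, and $T_t=0$ otherwise. The parameters $\eps_0$, $k_0$ and
$\eps_1$ will be chosen in this order. The process is a factor of an i.i.d.\
sequence and so is stationary.

\emph{Sensitivities.} The function
\[
F(A,B)=\operatorname{sign}(AB)\min\{|A|,|B|\}=\tfrac12\big(|A+B|-|A-B|\big)
\]
is $1$-Lipschitz for the maximum norm. When $\ell_t=k$, the probabilities of
$\eta_t=\pm1$ are $\eps_0R_{k+1}^{-a}$ times the positive and negative parts of
$F(\Sigma_k(t),\Sigma_{k+1}(t))$. Changing $\xi_{t-j}$ affects them only if
$j\le R_{k+1}$, so it moves the law of $\eta_t$ by at most $4\eps_0j^{-a}$.

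Changing $\zeta_{t-j}$ alters $\ell_t$ only if its old and new values are both at
least $j$. When $\ell_t=k$, the probability of $\eta_t\ne0$ is at most
$\eps_0R_k^{1-a}$. This bound also shows that the kernel is continuous under
truncation. Thus \eqref{sens} holds with
\[
\delta_j=4\eps_0j^{-a}+2\eps_0L^{-(a-1)j}+2\eps_1\one\{j\le R_{k_0}\}.
\]
Fix $\eps_0\in(0,1)$ so that the first two terms add to at most $\eps j^{-a}/2$.
For any $k_0$, a small $\eps_1>0$ then gives $\delta_j\le\eps j^{-a}$.

Let $\iota$ reverse $\xi$ and $T$, and let $Y_t=(\zeta_t,\eta_t)$, which takes
six values. Again it remains to prove \eqref{parity}.

\emph{One scale.} Put $n_k=\lfloor R_k^{1-\rho}\rfloor$ and
$z_k=R_k^{1/2-\rho/4}$. Let $J$ be an interval of $n_k$ times, and let $t^*$ be a
time adjacent to it. Call $(J,t^*)$ \emph{$k$-good} if
\begin{itemize}
\item[(a)] $\sigma_k$ and $\sigma_{k+1}$ are constant on $J\cup\{t^*\}$;
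\item[(b)] some $t$ with $t,t-k\in J$ has $\ell_t=k$ and $\eta_t\ne0$.
\end{itemize}
The first time satisfying (b) can be found from $(Y_t)_{t\in J}$. For a good
pair, its signal $\eta_t$ equals $\sigma_k(t^*)\sigma_{k+1}(t^*)$.

Let $\Sigma$ be $\Sigma_k$ or $\Sigma_{k+1}$. The bound on the largest binomial
probability gives $P(|\Sigma(t^*)|\le2z_k)=O(R_k^{-\rho/4})$. The increment
$\Sigma(t)-\Sigma(t^*)$ is a difference of two partial sums of fair signs, so
Kolmogorov's inequality gives
\[
P\Big(\max_{t\in J}|\Sigma(t)-\Sigma(t^*)|>z_k\Big)\le8n_k/z_k^2\le8R_k^{-\rho/2}.
\]
Outside these events, (a) holds and both sums exceed $z_k$ in absolute value
throughout $J$.

Condition on such a sequence $\xi$. Choose at least $n_k/k-1$ times $t$, spaced
$k$ apart, with $t,t-k\in J$. They satisfy (b) independently, each with
probability at least $2^{-k}\eps_0R_{k+1}^{-a}z_k$. Since $2^{-k}\ge R_k^{-\rho}$,
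for large $k$ the expected number of successes is at least a constant times
$R_k^{7\rho/4}/k$. Hence a pair fails to be $k$-good with probability at most
$CR_k^{-\rho/4}$, where $C$ does not depend on $k_0$ or $\eps_1$. Choose $k_0$
with $2C\sum_{k\ge k_0}R_k^{-\rho/4}\le1/4$.

\emph{All scales.} For large $n$, let $K\ge k_0$ be the largest index with
$n_K\le n-1$. With probability at least $3/4$, the pair $([1,n_k],0)$ is $k$-good
for all $k_0\le k\le K+1$, and the pair $([n-n_k,n-1],n)$ is $k$-good for all
$k_0\le k\le K$.

Let $g_n$ be the product of the signals from both intervals over $k_0\le k\le K$,
or $1$ if a signal is missing. It is a function of $Y_{1:n-1}$. On the good event
the product telescopes:
\[
g_n=\sigma_{k_0}(0)\sigma_{K+1}(0)\,\sigma_{k_0}(n)\sigma_{K+1}(n)
=\sigma_{k_0}(0)\sigma_{k_0}(n).
\]
The last step uses $n\le n_{K+1}$ and (a) at scale $K+1$. Therefore
\[
\E[T_0T_ng_n]=\eps_1^2\,\E[\sigma_{k_0}(0)\sigma_{k_0}(n)g_n]\ge\eps_1^2/2 .\qedhere
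\]
\end{proof}

\subsection{Stability above $3/2$}
In this subsection $\W$ is finite and
\begin{equation}\label{hyp}
\alpha<1,\qquad \sum_{k\ge0}b_k\log(k+2)<\infty,\qquad\text{where }
b_k=\Big(\sum_{j>k}\delta_j^2\Big)^{1/2}.
\end{equation}
The series converges if $\delta_j=O(j^{-a})$ with $a>3/2$. Constants $C$ depend
only on $|\W|$ and $(\delta_j)$. We write $\MI$ for mutual information.

We use the following bound of Chazottes, Gallo and Takahashi
\cite[Theorem 3.2]{CGT}. Suppose that $\alpha<1$, and that $F$ depends on
finitely many coordinates and has oscillation at most $c_j$ in coordinate $j$.
Then, for all real $\lambda$,
\begin{equation}\label{gcb}
\log\int e^{\lambda(F-\Pi F)}\,d\Pi\le\frac{\lambda^2}{8(1-\alpha)^2}\sum_jc_j^2 .
\end{equation}
The bound passes to uniform limits of such functions with the same $c_j$.

Let $P_{\bar w}$ be the law of the whole future given the past $\bar w$. Let
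$\omega(\bar w,\bar w')$ be the total mass of $P_{\bar w}\wedge P_{\bar w'}$, and
put
\[
\tau_k=\E\big\|P(w_{>k}\in\cdot\,|\bar w_k)-P(w_{>k}\in\cdot\,|w_{1:k})\big\| .
\]

\begin{lemma}\label{overlap}
Under \eqref{hyp}, $\tau_k\to0$. Moreover,
$\E\log(1/\omega(\bar w,\bar w'))\le C$ for every coupling of two pasts that each
have law $\Pi$.
\end{lemma}
\begin{proof}
For a word $v$ of length $k$, let $\K(\cdot|v,\bar w)$ be the kernel after
$\bar w$ followed by $v$. Put
\[
\bar\K(\cdot|v)=\int\K(\cdot|v,\bar w)\,\Pi(d\bar w),\qquad
\Xi(v,\bar w)=\|\K(\cdot|v,\bar w)-\bar\K(\cdot|v)\| .
\]
For fixed $v$, the function $\Xi$ is a maximum of $2^{|\W|}$ centered functions
of $\bar w$, one for each choice of signs on $\W$. Their oscillations are at most
$\delta_{k+1},\delta_{k+2},\dots$. By \eqref{gcb},
$\log\int e^{\lambda\Xi}d\Pi\le C(1+\lambda^2b_k^2)$ for $\lambda>0$.

Now let $v$ be random and arbitrarily dependent on $\bar w\sim\Pi$. The
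Donsker--Varadhan inequality gives
$\lambda\E\Xi\le\MI(v;\bar w)+C(1+\lambda^2b_k^2)$. Optimizing over $\lambda$, as
in \cite{RZ,XR}, we obtain
\begin{equation}\label{dv}
\E\,\Xi(v,\bar w)\le Cb_k\sqrt{1+\MI(v;\bar w)} .
\end{equation}

Given the coupled pasts, generate a common continuation $v_1,v_2,\dots$ as
follows. Write $K_k=\K(\cdot|v_{1:k},\bar w)$, $K'_k=\K(\cdot|v_{1:k},\bar w')$
and $p_k=\frac12\|K_k-K'_k\|\le\alpha$. Draw $v_{k+1}$ from
\[
Q_k=\frac{K_k\wedge K'_k}{1-p_k}.
\]
Let $H_k=\MI(\bar w,\bar w';v_{1:k})$, which is finite, with $H_0=0$. We have
$\|Q_k-K_k\|\le2p_k$ and $2p_k\le\Xi(v_{1:k},\bar w)+\Xi(v_{1:k},\bar w')$.
Applying \eqref{dv} to each past gives
\begin{equation}\label{pk}
\E p_k+\E\|Q_k-\bar\K(\cdot|v_{1:k})\|\le Cb_k\sqrt{1+H_k}.
\end{equation}

Let $\tilde Q_k$ be the mixture of $\bar\K(\cdot|v_{1:k})$ and the uniform law on
$\W$, with weight $(k+2)^{-2}$ on the latter. Then
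$Q_k/\tilde Q_k\le M:=|\W|(k+2)^2$. Since $x\log x\le(1+\log M)(x-1)_+$ on
$[0,M]$, the relative entropy satisfies
$\mathrm{KL}(Q_k\|\tilde Q_k)\le(1+\log M)\|Q_k-\tilde Q_k\|$. As $\tilde Q_k$
depends only on $v_{1:k}$, the chain rule and \eqref{pk} give
\[
H_{k+1}-H_k\le\E\,\mathrm{KL}(Q_k\|\tilde Q_k)
\le C\log(k+2)\big(b_k+(k+2)^{-2}\big)(1+H_k).
\]
The coefficients of $1+H_k$ are summable, so $\sup_kH_k\le C$.

Take first $\bar w'=\bar w$. Then $v$ is the true future, and
$\MI(\bar w_0;w_{k+1:l}|w_{1:k})=H_l-H_k$ for $l>k$. Pinsker's inequality, with
$l\to\infty$, gives $\tau_k^2\le2(\sup_lH_l-H_k)\to0$.

For a general coupling, the $k$-step marginals of $P_{\bar w}$ and $P_{\bar w'}$
both dominate $\prod_{l<k}(1-p_l)Q_l(v_{l+1})$. Their overlap is thus at least
$\E[\prod_{l<k}(1-p_l)\,|\,\bar w,\bar w']$, and it decreases to $\omega$ as
$k\to\infty$. Jensen's inequality, the bound $-\log(1-p_l)\le p_l/(1-\alpha)$ and
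\eqref{pk} now give
\[
\E\log(1/\omega)\le(1-\alpha)^{-1}\sum_l\E p_l\le C .\qedhere
\]
\end{proof}

By a \emph{sensor} we mean a sequence of countably valued observations
$Y_t=\psi_t(Y_{1:t-1},w_t)$, $t\ge1$. Put $\Y_n=\sigma(Y_{1:n})$.

\begin{lemma}\label{forget}
Assume \eqref{hyp} and fix $m$. For a function $Z=Z(w_{1:m})$ with values in
$[0,1]$, let $M_n=\E[Z|\Y_n,w_{>n}]$. Then $\E|M_n-\E[Z|\Y_n]|\to0$, uniformly
over $Z$ and over sensors.
\end{lemma}
\begin{proof}
The $\sigma$-fields $\mathcal G_n=\Y_n\vee\sigma(w_{>n})$ decrease, while the
$\Y_n$ increase. Hence $M_n$ is a reverse martingale, and
\[
V_n:=\E\big(M_n-\E[Z|\Y_n]\big)^2=\E M_n^2-\E\big(\E[Z|\Y_n]\big)^2
\]
is nonincreasing. Fix integers $k,L$ with $\eta:=\tau_k+L^{-1/2}<1$. By
orthogonality of the increments, there is $n\in[m+k,m+Lk]$ with
$\E|M_{n-k}-M_n|\le L^{-1/2}$.

Let $\mathcal H=\Y_{n-k}\vee\sigma(w_{n-k+1:n})$ and $M'=\E[Z|\mathcal H]$. Then
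$\Y_n\subseteq\mathcal H$ and $\mathcal G_{n-k}=\mathcal H\vee\sigma(w_{>n})$. Let
$g$ be $\mathcal G_{n-k}$-measurable with $|g|\le1$. In $\E[(Z-M')g]$, replace
the law of $w_{>n}$ given $\bar w_n$ by its law given $w_{n-k+1:n}$. This changes
the expectation by at most $\tau_k$. The new expectation is zero, because the
integral of $g$ is then $\mathcal H$-measurable. Taking
$g=\operatorname{sign}(M_{n-k}-M')$ gives $\E|M_{n-k}-M'|\le\tau_k$. Hence
\begin{equation}\label{close}
\E|M'-M_n|\le\eta .
\end{equation}

Here $M'$ is a function of $\bar w_n$, while $M_n$ is a function of $Y_{1:n}$ and
the future. Let $\bar w,\bar w'$ be conditionally independent copies of
$\bar w_n$ given $Y_{1:n}$. For every future $v$,
\[
|M'(\bar w)-M'(\bar w')|\le|M'(\bar w)-M_n(Y_{1:n},v)|+|M'(\bar w')-M_n(Y_{1:n},v)| .
\]
Integrate against $P_{\bar w}\wedge P_{\bar w'}$ and use \eqref{close} to get
$\E[\omega\,|M'(\bar w)-M'(\bar w')|]\le2\eta$. Lemma~\ref{overlap} and Markov's
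inequality give $P(\omega<\sqrt\eta)\le C/\log(1/\eta)$. Therefore
\[
\E\big|M'-\E[M'|\Y_n]\big|\le\E|M'(\bar w)-M'(\bar w')|
\le2\sqrt\eta+C/\log(1/\eta).
\]
Since $\E[M'|\Y_n]=\E[Z|\Y_n]$, we conclude that
$V_n\le\eta+2\sqrt\eta+C/\log(1/\eta)$. By monotonicity this bound holds at all
times from $m+Lk$ on, for every $Z$ and every sensor. It tends to zero as
$k,L\to\infty$.
\end{proof}

\begin{theorem}\label{finup}
Let $\W$ be finite and let \eqref{hyp} hold. In particular, it suffices that
Dobrushin's condition holds and $\delta_j=O(j^{-a})$ for some $a>3/2$. Then
$\mathcal E_N\to0$ and $\mathcal L_N\to0$, uniformly over all plants driven by
this noise.
\end{theorem}
\begin{proof}
We bound the error of \eqref{restart}. Fix a plant, a policy and $n\ge N$. Shift
time so that the noise in the window is $w_{1:N}$ and the target is $w_{N+1}$.
The history $I$ at the start of the window is then a function of $\bar w_0$ and
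the independent initial state. Given $I=i$, the subsequent states form a sensor
$Y=Y_{1:N}$, which depends on $i$. For a law $Q\ll\Pi$ of $w_{>0}$, put
\[
\Phi_i(Q)=\sum_y\big\|Q(Y=y,\,w_{N+1}\in\cdot)
-Q(Y=y)\,\Pi(w_{N+1}\in\cdot\,|Y=y)\big\| .
\]
Let $P_i$ be the law of $w_{>0}$ given $I=i$. The error to be bounded is
$\E\,\Phi_I(P_I)$, and $|\Phi_i(Q)-\Phi_i(Q')|\le2\|Q-Q'\|$.

Fix $m$ and let $r_i=P_i(w_{1:m})/\Pi(w_{1:m})$. Since $\W$ is finite, $r_i$ is
bounded by a constant $B_m$ that depends only on $m$ and $\Pi$. The laws $P_i$
and $r_i\Pi$ agree on $w_{1:m}$, so convexity gives
\[
\E\|P_I-r_I\Pi\|
=\E\big\|P(w_{>m}\in\cdot\,|I,w_{1:m})-P(w_{>m}\in\cdot\,|w_{1:m})\big\|\le\tau_m .
\]
Take $Z=r_i/B_m$ in Lemma~\ref{forget}. With expectations under $\Pi$,
\[
\Phi_i(r_i\Pi)=B_m\sup_{|g|\le1}\E\big[(Z-\E[Z|\Y_N])\,g(Y,w_{N+1})\big]
\le B_m\,\E\big|M_N-\E[Z|\Y_N]\big| .
\]
The right side tends to zero uniformly in $i$, $n$, the policy and the plant.
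Thus $\limsup_N\sup_{\text{plants}}\mathcal E_N\le2\tau_m$. Let $m\to\infty$ and
apply Lemma~\ref{upper}.
\end{proof}

\subsection*{Discussion on the scope of the results}
We do not settle the critical cases $a=3/2$ and $a=\varphi$, and
Theorem~\ref{finup} is stated without a rate. The kernel in
Theorem~\ref{finlow} has transition probabilities equal to zero, so the lower
bound at $3/2$ is not claimed for strictly positive kernels. The proof of
Theorem~\ref{goldup} uses the reporting of the lags. For general kernels on
countable alphabets, or for plants that hide the lags, we have shown only that
the threshold is at least $\varphi$.

\section{Conclusion}
Small total sensitivity makes a noise forget its past, but it does not make
finite windows near optimal. The observed states can connect rare long-range
dependencies and carry one bit across an arbitrarily long time. For finite
alphabets in Dobrushin's regime, the exponential decay assumed in \cite{LK} can
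be relaxed to $j^{-a}$ for every $a>3/2$ and for no $a<3/2$. For countable
alphabets it cannot be relaxed to any exponent below the golden ratio, and this
limit is sharp for weakly dependent noise with reported random lags.

\end{document}
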